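# Inductive Success of Semimeasures and the Order of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff's predictor converges to a computable source almost surely, and Kusum [9] asks which notion of algorithmic randomness picks out the individual sequences on which it does so. We show that no notion insensitive to the order of the data can play this role, which rules out all of the standard test notions. There is a weakly 2-random sequence on which every optimal c.e. semimeasure has finite total error, although, once a computable sequence of its intervals is read backwards, every Solomonoff prior errs by a fixed amount on a set of rounds of upper density at least 1/2. We determine exactly which computable permutations preserve convergence: they are the ones that postpone no observation by more than a constant. Finally, we show that randomness does decide whether the errors can be anticipated. A Martin-Löf random sequence is difference random if and only if, for every ε > 0, it computes no bound on the waiting time for the next error of size ε.

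## 1 Introduction

### 1.1 Outline

An experimenter who tosses a fair coin may record the outcomes in one order and report them in another. If the rearrangement is fixed in advance by an algorithm, the report has the same distribution as the record, and the usual notions of randomness accept one exactly when they accept the other. One would expect an ideal inductive method to learn the coin from the report whenever it learns it from the record. This paper shows that Solomonoff induction does not.

Solomonoff [13] proved that his predictor converges to any computable source with probability one. Hutter and Muchnik [8] found an optimal semimeasure that fails on a Martin-Löf random sequence, and Lattimore and Hutter [10] extended the failure to every universal mixture. Miyabe [11] suggested that stronger notions, difference randomness among them, might suffice. Kusum [9] showed that difference randomness does not, whereas computable randomness relative to $\varnothing'$ does. Kusum also tied inductive success to the convergence of all c.e. supermartingales, called this property strong density (SD) randomness, and left open its position in the randomness hierarchy. Density randomness and Oberwolfach randomness were the proposed candidates.

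Our main result is that every notion invariant under computable permutations is the wrong candidate. This remains so whether success means finite total error, convergence, or merely vanishing average error, and whether or not the predictions are normalized. Sensitivity to order has been studied for notions weaker than Martin-Löf randomness, defined by partial or time-bounded martingales [2, 12]. Here it occurs among the weakly 2-random sequences.

Section 2 measures the errors of a predictor by the capital that supermartingales discard. Section 3 states the rearrangement theorems and proves their positive part. Section 4 contains the main construction. In Section 5 we show that difference randomness is exactly what prevents errors from recurring at a rate computable from the data, which recovers a form of Miyabe's suggestion. Section 6 concludes with open questions.

### 1.2 Preliminaries

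We write $\alpha_n$ for the $n$-th bit of $\alpha\in\{0,1\}^\infty$, $\alpha_{1:n}$ for its first $n$ bits, $\epsilon$ for the empty string, and $\bar b$ for $1-b$. The set of sequences extending a string $\sigma$ is $[\sigma]$, and likewise for sets of strings. Except in Theorem 5.1.2, the true measure is the uniform measure $\lambda$.

A real-valued function is *c.e.* if it is computably approximable from below. A *semimeasure* is a function $\nu\geq 0$ on strings with $\nu(\epsilon)\leq 1$ and $\nu(\sigma)\geq\nu(\sigma0)+\nu(\sigma1)$. A c.e. semimeasure is *optimal* if it multiplicatively dominates all c.e. semimeasures. A *supermartingale* is a function $d\geq0$ such that $d\geq d^-$, where
$$d^-(\sigma)=\tfrac12\big(d(\sigma0)+d(\sigma1)\big).$$

A sequence is *weakly 2-random* if it lies in no null $\Pi^0_2$ class. It is *SD random* if every c.e. supermartingale has a finite limit along it. It is *density random* if it is Martin-Löf random and $\lambda(\mathcal P\mid\alpha_{1:n})\to1$ for every $\Pi^0_1$ class $\mathcal P$ containing it. We use the following results; see [5] for background.

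**Fact 1.2.1.** *Let $\mu$ be a computable measure, $M$ an optimal c.e. semimeasure, and $\alpha$ a $\mu$-Martin-Löf random sequence. Then $M/\mu$ is bounded along $\alpha$. Moreover, if $\mathcal W_k$ are uniformly $\Sigma^0_1$ classes with $\sum_k\mu(\mathcal W_k)<\infty$, then $\alpha$ lies in only finitely many of them.*

**Fact 1.2.2. (Franklin and Ng [7]; Bienvenu et al. [1, 3])** *Let $\alpha$ be Martin-Löf random.*

1. *$\alpha$ is difference random if and only if it does not compute $\varnothing'$, if and only if $\liminf_n\lambda(\mathcal P\mid\alpha_{1:n})>0$ for every $\Pi^0_1$ class $\mathcal P\ni\alpha$.*
2. *$\limsup_n\lambda(\mathcal P\mid\alpha_{1:n})=1$ for every $\Pi^0_1$ class $\mathcal P\ni\alpha$.*
3. *If $\alpha$ is weakly 2-random, it is Oberwolfach random. If it is Oberwolfach random, it is density random.*

**Fact 1.2.3. (Dubins' inequality [6])** *Let $0<p<q$. A non-negative supermartingale, with respect to any filtration, makes at least $k$ upcrossings of $[p,q]$ with probability at most $(p/q)^k$.*

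## 2 Inductive Success and Discarded Capital

### 2.1 Solomonoff Priors

**Definition 2.1.1.** *A Solomonoff prior is a c.e. semimeasure $M$ such that, for every c.e. semimeasure $\nu$, there is a $g>0$ for which $M-g\nu$ is a semimeasure.*

This covers both customary constructions: Bayesian mixtures of all c.e. semimeasures with positive weights, and output distributions of monotone machines that simulate every other such machine after reading a code for it. Solomonoff priors are optimal.

An optimal $M$ predicts with $M(b\mid\sigma)=M(\sigma b)/M(\sigma)$. Its *error* at $\sigma$ is the Hellinger distance
$$h_M(\sigma)=\sum_{b\in\{0,1\}}\Big(\sqrt{M(b\mid\sigma)}-\sqrt{1/2}\Big)^2,$$
which agrees with the squared error up to constant factors. We define $h_{\overline M}$ in the same way from the normalized predictions $\overline M(b\mid\sigma)=M(\sigma b)/(M(\sigma0)+M(\sigma1))$.

### 2.2 Gaps and Convergence

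**Definition 2.2.1.** *The gap of a supermartingale $d$ is $\gamma_d=d-d^-$. For $u\preceq w$, let $G_d(u,w)=\sum_{u\preceq v\prec w}\gamma_d(v)$.*

The gap is the capital that $d$ discards in one round. Adding it back gives a fair game, since
$$d(vb)-d(v)+\gamma_d(v)=\tfrac12\big(d(vb)-d(v\bar b)\big).\tag{1}$$

Gaps and errors control each other. Let $M$ be a Solomonoff prior, $R=M/\lambda$, and $d$ a c.e. supermartingale. Then $R-gd$ is a supermartingale for some $g>0$. Since $|M(b\mid\sigma)-\frac12|\leq2\sqrt{h_M(\sigma)}$, we obtain
$$g\,\gamma_d(\sigma)\leq\gamma_R(\sigma)=R(\sigma)\big(1-M(0\mid\sigma)-M(1\mid\sigma)\big)\leq4R(\sigma)\sqrt{h_M(\sigma)}.\tag{2}$$
In the other direction, let $M'$ be optimal and $D=\sqrt{M'/\lambda}$. Expanding the square in $h_{M'}$, as in Vovk's argument (see [8, Lemma 4]), gives
$$D^-(\sigma)=D(\sigma)\sum_b\sqrt{M'(b\mid\sigma)\lambda(b\mid\sigma)}\leq D(\sigma)\big(1-\tfrac12h_{M'}(\sigma)\big).\tag{3}$$
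Thus $D$ is a c.e. supermartingale. It is bounded away from zero, so $h_{M'}=O(\gamma_D)$.

The next lemma collects the forms of success that we need. The equivalence of items 1 and 2 is due to Kusum [9]. The proof uses Kusum's Lemma 7.3.1 and a parity device from [8, Lemma 9].

**Lemma 2.2.2.** *Let $\alpha$ be Martin-Löf random and $M$ a Solomonoff prior. The following are equivalent:*

1. *$\alpha$ is SD random.*
2. *$M'(\alpha_{n+1}\mid\alpha_{1:n})\to\frac12$ for every optimal $M'$.*
3. *$\gamma_d(\alpha_{1:n})\to0$ for every c.e. supermartingale $d$.*
4. *$h_M(\alpha_{1:n})\to0$.*

*Moreover, if $\sum_n\gamma_{M/\lambda}(\alpha_{1:n})<\infty$, then $\sum_nh_{M'}(\alpha_{1:n})<\infty$ for every optimal $M'$.*

*Proof.* The equivalence of 3 and 4, and the last assertion, follow from (2), (3) and Fact 1.2.1. Item 1 implies item 2 because $M'/\lambda$ then has a positive finite limit along $\alpha$.

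Assume item 2, and let $d$ be a c.e. supermartingale, scaled so that $d(\epsilon)\leq1$. Applying item 2 to $M$ and to $(M+d\lambda)/2$, and using Fact 1.2.1, we see that the increments of $R$ and $R+d$ along $\alpha$ tend to zero. Hence so do those of $d$. For $i\in\{0,1\}$, let $d_i$ equal $d^-$ on lengths congruent to $i$ modulo 2, and $d$ elsewhere. Since $d^-\leq d_i\leq d$, this too is a c.e. supermartingale, so its increments also tend to zero. As $d-d_i$ alternates between $\gamma_d$ and $0$, item 3 follows.

Finally, suppose that item 1 fails. Take a c.e. supermartingale $d$ and rationals with $\liminf_n d(\alpha_{1:n})<p<q<\limsup_n d(\alpha_{1:n})$. Call $\sigma$ *held* if some $\tau\preceq\sigma$ has $d(\tau)>q$ and $d(v)>p$ whenever $\tau\preceq v\preceq\sigma$. Let $L$ equal $q$ on held strings and $d$ elsewhere. Then $L$ is c.e. and $L\leq q$. If $\sigma$ is not held, then $L\leq d$ at both of its children, so $L$ is a supermartingale. Infinitely often, $\alpha$ passes from a held string to one that is not held. At such a step $L$ falls from $q$ to at most $p$, so $\gamma_L\geq(q-p)/2$ and item 3 fails. □

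## 3 Rearranging the Data

### 3.1 The Rearrangement Theorems

Let $\pi$ be a computable permutation of the positive integers, and let $\alpha\circ\pi$ be the sequence whose $n$-th bit is $\alpha_{\pi(n)}$. Position $i$ of $\alpha$ is thus *read in round* $\pi^{-1}(i)$.

**Definition 3.1.1.** *The permutation $\pi$ has bounded delay if there is a $B$ such that $\pi^{-1}(i)\leq i+B$ for all $i$.*

Let $I_k=\{k!+1,\dots,(k+1)!\}$ for $k\geq1$. Moving the last position of each $I_k$ to its front has bounded delay. Moving the first position to the end does not. Neither does the permutation $\pi_{\mathrm{rev}}$ that reverses each $I_k$.

**Theorem 3.1.2.** *Let $\pi$ be a computable permutation.*

1. *If $\pi$ has bounded delay, then $\alpha\circ\pi$ is SD random whenever $\alpha$ is.*
2. *Otherwise, there is a weakly 2-random $\alpha$ such that, with $\beta=\alpha\circ\pi$,*
$$\sum_nh_{M'}(\alpha_{1:n})<\infty\ \text{ for every optimal }M',\qquad h_M(\beta_{1:n})\not\to0\ \text{ for every Solomonoff prior }M.$$

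**Theorem 3.1.3.** *For $\pi=\pi_{\mathrm{rev}}$, the sequence in Theorem 3.1.2(2) can be chosen so that, for every Solomonoff prior $M$:*

1. *for some $\varepsilon>0$, the set $\{n:h_M(\beta_{1:n})\geq\varepsilon\}$ has upper density at least $1/2$;*
2. *$\limsup_n\frac1n\sum_{k<n}h_{\overline M}(\beta_{1:k})>0$.*

Call a class of sequences *order-invariant* if it is closed under computable permutations. The map $\alpha\mapsto\alpha\circ\pi$ is a computable homeomorphism that preserves $\lambda$. It therefore changes neither the effectiveness of a test, nor the measures of its components, nor its passing condition. Consequently Martin-Löf, difference, Oberwolfach, Demuth, weak 2- and $n$-randomness are order-invariant, as are their relativizations. The same is known for computable randomness [4], by an argument that relativizes.

**Corollary 3.1.4.** *Fix a Solomonoff prior $M$. No order-invariant class coincides, even among the weakly 2-random sequences, with any of the following:*

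1. *the sequences on which $M$ has finite total error;*
2. *the sequences on which the error of $M$ tends to zero;*
3. *the sequences on which the average error of $M$ tends to zero;*
4. *any of these three classes with $\overline M$ in place of $M$;*
5. *the SD random sequences.*

*Proof.* Take $\alpha$ and $\beta$ from Theorem 3.1.3. Both are weakly 2-random. By that theorem and Lemma 2.2.2, each listed class contains $\alpha$ and omits $\beta$. For item 4, note that normalization is Lipschitz near $(\frac12,\frac12)$, so finite total error passes from $M$ to $\overline M$. An order-invariant class that contains $\alpha$ must contain $\beta$. □

By Fact 1.2.2, the sequence $\beta$ is also Oberwolfach random and density random. Hence neither notion implies SD randomness, which answers two questions in [9, Section 8.2].

### 3.2 A Positive Result for Bounded Delay

*Proof of Theorem 3.1.2(1).* Let $B$ bound the delay. The first $n+B$ bits $\tau$ of a rearranged sequence determine the first $n$ bits of the original, which we denote by $\tau^\flat$. Given a c.e. supermartingale $d$, put
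$$\hat d(\sigma)=\sum_{\tau^\flat=\sigma}d(\tau).$$
The strings that $\flat$ sends to $\sigma0$ or $\sigma1$ are exactly the one-bit extensions of those it sends to $\sigma$. Therefore $\gamma_{\hat d}(\sigma)=\sum_{\tau^\flat=\sigma}\gamma_d(\tau)$. In particular, $\hat d$ is a c.e. supermartingale, and
$$\gamma_d\big((\alpha\circ\pi)_{1:n+B}\big)\leq\gamma_{\hat d}(\alpha_{1:n}).$$
If $\alpha$ is SD random, the right-hand side tends to zero and $\alpha\circ\pi$ is Martin-Löf random. Lemma 2.2.2 completes the proof. □

## 4 A Negative Result for Unbounded Delay

### 4.1 Blocks

Fix a computable $\pi$ of unbounded delay. As in [8], failure on $\beta$ will be witnessed by a c.e. tree that contains every prefix of $\beta$ but omits many of their siblings. The new difficulty is that, in the original order, these omissions must produce only summable gaps, for every c.e. supermartingale at once. We hide them behind positions that $\pi$ reads early.

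**Definition 4.1.1.** *A $j$-block above $m$ consists of positions*
$$m<a_N<\dots<a_1<c_1<\dots<c_j,\qquad N\geq1,$$
*such that $\pi$ reads all of $1,\dots,m,c_1,\dots,c_j$ before $a_1$, and reads $a_1,\dots,a_N$ in this order. We call the $a_i$ digits and the $c_i$ the context.*

Given $j\geq 1$ and $m$, such a block can be found effectively. Infinitely many positions $a$ satisfy $\pi^{-1}(a)\geq a+j$, so we can find one that exceeds $m$ and is read after $1,\dots,m$. At least $j$ larger positions are read before $a$. This gives a block with $N=1$.

For $\pi_{\mathrm{rev}}$ we make a different choice. We take $k>\max(m,j)$, and use the last $j$ positions of $I_k$ as the context and the other $N=k\cdot k!-j$ as digits.

We will forbid the sequences whose context is zero and whose digits spell too large a number. In the rearranged order the context comes first, so this prohibition can remove a whole sibling. In the original order it affects at most a fraction $2^{-j}$ of any cylinder met while the digits are being read.

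### 4.2 Trials

For a supermartingale $d$ and $u\preceq w$, define the *cost*
$$\Delta_d(u,w)=2d(w)-2d(u)+G_d(u,w).$$
Costs add along a path, and $\Delta_d(u,w)\geq-2d(u)$. The mean of $\Delta_d(u,v0)$ and $\Delta_d(u,v1)$ is $\Delta_d(u,v)-\gamma_d(v)$. Hence:

$(\ast)$ *$\Delta_d(u,v)$ is at least the mean of $\Delta_d(u,w)$ over the extensions $w$ of $v$ of any given length.*

Call $(d_s)$ a *settling approximation* of $d$ if it is a computable non-decreasing sequence of rational-valued supermartingales and, for each $\sigma$, we have $d_s(\sigma)=d(\sigma)$ for all large $s$. Fix one. Fix also integers $\rho,j\geq1$, and put
$$\theta=8^{-j},\qquad\eta=11\rho\,(2/3)^j.$$

A *trial* has a string $u$ as its *base*, together with a $j$-block above $|u|$. Its *leaves* are the extensions of $u$ of length $c_j$. For $0\leq z<2^N$, let $A_z$ be the set of leaves $w$ with
$$w_{c_1}=\dots=w_{c_j}=0\qquad\text{and}\qquad\sum_{i=1}^Nw_{a_i}2^{N-i}=z,$$
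and let $C=\bigcup_zA_z$. Call $z<2^N$ *light* if at least $N/2$ of its $N$ binary digits are zero. At least half of the values are light.

The trial keeps a *pointer* $z\leq2^N$, initially $0$. Its *forbidden set* is $\bigcup_{z'>z}[A_{z'}]$. When run at stage $s$, it follows the first rule that applies.

- **(D)** If some leaf $w$ has $\Delta_{d_s}(u,w)\leq-\theta$, and either $w\notin C$ or $z=2^N$, the trial *descends to* the least such $w$.
- **(S)** If $z$ is light and some $w\in A_z$ has $\Delta_{d_s}(u,w)\leq\eta$, the trial *stops at* the least such $w$.
- **(W)** Otherwise the trial *waits*, and increases $z$ by one if $z<2^N$.

The choice is made afresh at each stage. The forbidden set only shrinks, and in cases (D) and (S) it is disjoint from $[w]$. The following lemma is the core of the proof. It says that $d$ can obstruct a stop only by offering a descent, whose size $\theta$ does not depend on $N$ or on the location of the block.

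**Lemma 4.2.1.** *Suppose that a trial is run at every stage after its creation, and that $d_s(u)=d(u)\leq\rho$ at all of these stages. Then eventually it always descends to the same leaf, or always stops at the same leaf.*

*Proof.* The pointer and the finitely many relevant values of $d_s$ settle, after which the trial always does the same thing. Suppose, towards a contradiction, that it waits. Then the pointer reaches $2^N$. For $z<2^N$, let $s(z)$ be the stage at which the pointer leaves $z$; this is increasing in $z$. Write $\Delta_s(v)=\Delta_{d_s}(u,v)$ and $G_s(v)=G_{d_s}(u,v)$, and drop the subscript for the limiting values. The rules give:

- (i) $\Delta_{s(z)}(w)>-\theta$ for every $z<2^N$ and every leaf $w\notin C$;
- (ii) $\Delta_{s(z)}(w)>\eta$ for every light $z$ and every $w\in A_z$;
- (iii) $\Delta(w)>-\theta$ for every leaf $w$.

Put $r=d(u)$ and $\delta=\rho2^{-j}$, so that $\theta\leq\delta$. Define
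$$Q_s(v)=d_s(v)-r+G_s(v).$$
By (1), $Q_s$ is a signed martingale with $Q_s(u)=0$. Moreover,
$$\Delta_s=2Q_s-G_s=Q_s+d_s-r.\tag{4}$$
The same holds in the limit. Let $\mathbb E$ denote the mean over all leaves $w$, and $\mathbb E_z$ the mean over $w\in A_z$.

*Step 1: $d$ hardly exceeds $r$.* By (iii), $(\ast)$ and (4), we have $Q\geq-\theta/2$ on all strings between $u$ and the leaves. As $Q$ has mean zero at each length, its positive part has mean at most $\theta/2$. Also $d-r\leq Q$. Set
$$\kappa_z=\sum_{i=1}^j\mathbb E_z\big(d(w_{1:c_i})-r\big)^+.$$
Since $C$ contains a fraction $2^{-j}$ of the leaves,
$$2^{-N}\sum_z\kappa_z\leq j2^j\theta/2\leq\delta.\tag{5}$$

*Step 2: before the context, $d_s$ has little room to grow.* Let $s=s(z)$ for some $z$, and let $v\succeq u$ have length at most $a_1$. A fraction $2^{-j}$ of the leaves extending $v$ lie in $C$, and on these $\Delta_s\geq-2\rho$. Thus (i) and $(\ast)$ give $\Delta_s(v)\geq-\theta-2\delta\geq-3\delta$.

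By (4), this has two consequences. The first is
$$q_z:=\mathbb E_z\,Q_{s(z)}(w_{1:a_1})\geq-2\delta.\tag{6}$$
The second is $\mathbb E\,d_{s(0)}(w_{1:a_i})\geq r-3\delta$ for each $i$. Since $\mathbb E\,d(w_{1:a_i})\leq r$, it follows that
$$\mathbb E\,(d-d_{s(0)})(w_{1:a_i})\leq3\delta.\tag{7}$$

*Step 3: following the pointer through the digits is cheap on average.* Let $f^i_s(z)=\mathbb E_z\,d_s(w_{1:a_i})$, and let $z^{(i)}$ be $z$ with its $i$-th digit flipped. Under $\mathbb E_z$, the bits beyond $u$ and outside the block are independent and fair. Hence (1) yields
$$q_z=\frac12\sum_{i=1}^N\Big(f^i_{s(z)}(z)-f^i_{s(z)}(z^{(i)})\Big).$$
Fix $i$ and omit the superscript. The quantity $f_s(z)$ is non-decreasing in $s$. Because the less significant digits come first, it depends only on $z$ modulo $2^{N-i+1}$.

Pair each $z$ whose $i$-th digit is zero with $z'=z+2^{N-i}$. The two terms contributed by this pair sum to
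$$f_{s(z)}(z)-f_{s(z)}(z')+f_{s(z')}(z')-f_{s(z')}(z)\ \leq\ f_{s(z')}(z')-f_{s(z)}(z').$$
As $z'$ runs through one residue class modulo $2^{N-i+1}$, the intervals $[s(z),s(z')]$ are disjoint. The right-hand sides therefore add up to at most $\mathbb E_{z'}(d-d_{s(0)})(w_{1:a_i})$. The mean of this non-negative quantity over all $2^{N-i+1}$ residue classes is the left-hand side of (7). Consequently,
$$2^{-N}\sum_zq_z\leq2^{-N-1}\sum_{i=1}^N2^{N-i+1}\cdot3\delta\leq3\delta.\tag{8}$$

By (5), (6) and (8), the numbers $q_z+2\delta+\kappa_z$ are non-negative and have mean at most $6\delta$. So there is a light $z$ with
$$q_z+\kappa_z\leq10\delta.$$
Fix this $z$, and let $s=s(z)$.

*Step 4: crossing the context multiplies the cost by at most $(4/3)^j$.* Let $t_0=q_z$, and let $t_i=\mathbb E_z\,Q_s(w_{1:c_i})$ for $1\leq i\leq j$. For $w\in A_z$, put $v=w_{1:c_i-1}$, so that $w_{1:c_i}=v0$. From $2Q_s(v)=Q_s(v0)+Q_s(v1)$, $G_s(v0)=G_s(v1)$ and (4), we get
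$$3Q_s(v0)=4Q_s(v)-\Delta_s(v1)+d_s(v0)-r.$$
No leaf extending $v1$ lies in $C$, so $\Delta_s(v1)\geq-\theta$ by (i) and $(\ast)$. Furthermore, $\mathbb E_z\,Q_s(v)=t_{i-1}$ and $d_s\leq d$. Taking means gives $3t_i\leq4t_{i-1}+\theta+\kappa_z$, that is,
$$t_i+\theta+\kappa_z\leq\tfrac43\,(t_{i-1}+\theta+\kappa_z).$$
Using (4) once more, we conclude that
$$\mathbb E_z\,\Delta_s(w)\leq t_j+\kappa_z\leq(4/3)^j\cdot11\delta=\eta.$$
This contradicts (ii). □

### 4.3 Searches and Modules

A *search from $x$* maintains a finite list of trials, initially empty. At stage $s$ it sets $u=x$ and goes through the list as follows.

- Suppose that there is no next trial, or that its base differs from $u$, or that $d_s(u)\neq d_{s-1}(u)$. The search cancels the remainder of the list, appends a new trial with base $u$, and ends its turn.
- Otherwise it runs the next trial. If that trial descends to $w$, the search sets $u=w$ and continues. If it stops or waits, the search cancels all later trials and ends its turn.

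A trial that is never cancelled is *permanent*. The next lemma holds however the blocks of new trials are chosen.

**Lemma 4.3.1.** *Suppose that $d(x)\leq\rho$ and that the search from $x$ is run at every stage from some point on. Then its list is eventually constant, and its last trial eventually always stops at one leaf $w$. Moreover:*

1. *$\Delta_d(x,w)\leq\eta$;*
2. *the union of the final forbidden sets of its permanent trials is a subset of $[x]\setminus[w]$ of measure at most $2^{1-j}\lambda(x)$.*

*Proof.* Let $u_0=x$. Suppose that the first $i$ trials are permanent and settle into descents, the last of them to $u_i$. Then $\Delta_d(x,u_i)\leq-i\theta$. Hence $d(u_i)\leq d(x)\leq\rho$ and $i\theta\leq2\rho$. After these descents and the value $d_s(u_i)$ have settled, the next place in the list is taken by a permanent trial, to which Lemma 4.2.1 applies. Since $i$ is bounded, some trial settles into a stop. Adding the costs gives item 1.

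Each permanent trial finally selects a prefix of $w$, so its final forbidden set misses $[w]$. The first forbidden set has measure at most $2^{-j}\lambda(x)$. Any others lie in $[u_1]$, and $|u_1|\geq|x|+j$. □

We now run searches against all c.e. supermartingales. Let $(D^e)_{e\geq0}$ effectively list those with $D^e(\epsilon)\leq1$, each of them infinitely often. Let $D^e_s$ be uniformly computable non-decreasing approximations by rational-valued supermartingales. Round them by setting
$$d^e_s(\sigma)=2^{-|\sigma|}\Big(\big\lfloor2^{|\sigma|}D^e_s(\sigma)\big\rfloor+2\Big).$$
The difference $d^e_s(\sigma)-D^e_s(\sigma)$ lies between $2^{-|\sigma|}$ and $2^{1-|\sigma|}$, so rounding does not decrease any gap. Since $D^e(\sigma)\leq2^{|\sigma|}$, each rounded value changes only finitely often. Thus $(d^e_s)$ is a settling approximation of some $d^e$, and
$$d^e(x)\leq2^{|x|+2},\qquad\Delta_{D^e}(x,w)\leq\Delta_{d^e}(x,w)+2^{2-|x|}.\tag{9}$$

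When *module $e$* is started, it receives a *level* $m$. This is $0$ if $e=0$, and otherwise exceeds all levels and block positions used so far. The module sets $\rho=2^{m+2}$ and takes the least $j$ for which $\eta\leq2^{-m}$. With these parameters, it opens a search for $d^e$ from every string of length $m$.

At stage $s$ we visit the started modules in order, running all the searches of each. If a module creates or cancels a trial, then after visiting it we cancel all later modules, together with their trials, and end the stage. If no module does so, we start the next one. A trial created at stage $s$ receives a block above a number that exceeds $s$ and all levels and block positions used so far.

By Lemma 4.3.1 and induction, each module is started for a last time and afterwards creates or cancels only finitely many trials. Let $0=m_0<m_1<\cdots$ be the final levels. The blocks of the permanent trials of module $e$ lie in $(m_e,m_{e+1}]$.

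Let $H_s$ be the union of the forbidden sets of the trials present at the end of stage $s$. This is a clopen set, computable from $s$. Define
$$T=\{\tau:\ \tau\prec\xi\circ\pi\text{ for some }s\geq|\tau|\text{ and some }\xi\notin H_s\}.$$
The set $T$ is c.e. and closed under prefixes, so its indicator $1_T$ is a c.e. supermartingale.

**Lemma 4.3.2.** *Suppose that $\alpha$ avoids the final forbidden set of every permanent trial, and let $\beta=\alpha\circ\pi$.*

1. *Every prefix of $\beta$ is in $T$.*
2. *Suppose that a permanent trial finally stops at a prefix of $\alpha$, and that the $i$-th digit of its final pointer is zero. Then $\beta_{1:n-1}1\notin T$ for $n=\pi^{-1}(a_i)$.*

*Proof.* Given $n$, choose $e$ with $\pi(1),\dots,\pi(n)\leq m_e$, and let $\xi=\alpha_{1:m_e}1^\infty$. Take $s\geq n$ so large that the modules before $e$ have settled and module $e$ has been started for the last time. The forbidden sets of the earlier modules depend only on the first $m_e$ bits, so $\xi$ avoids them. Every other trial present has its context beyond $m_e$, where $\xi$ consists of ones. Hence $\xi\notin H_s$. Since $\beta_{1:n}\prec\xi\circ\pi$, this proves item 1.

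For item 2, suppose that $\beta_{1:n-1}1\prec\xi\circ\pi$. By Definition 4.1.1, $\xi$ agrees with $\alpha$ on the base, on the context, and on $a_1,\dots,a_{i-1}$, while $\xi_{a_i}=1$. Its digits therefore spell a number larger than the final pointer. So $\xi\in H_s$ at every stage $s$ from the creation of the trial on. The trial was created before stage $n$, because its block lies above its stage of creation. Thus $\xi\in H_s$ for all $s\geq n$. □

### 4.4 Constructing the Sequence

*Proof of Theorems 3.1.2(2) and 3.1.3.* Fix a Solomonoff prior $M_0$ and a list of the null $\Pi^0_2$ classes. We define, non-effectively, strings $x_0\prec x_1\prec\cdots$ with $|x_e|=m_e$, and $\Sigma^0_1$ classes $\mathcal U_e$ with $\lambda(\mathcal U_e)\leq2^{-m_{e+1}-e-5}$. They determine the c.e. supermartingales
$$F_0=\frac{M_0}{2\lambda},\qquad F_{e+1}(\sigma)=F_e(\sigma)+8\lambda(\mathcal U_e\mid\sigma).$$
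All the $F_e$ have the same gaps, and $F_e(\epsilon)\leq1$. Let $x_0=\epsilon$. Given $x_e$ and $F_e$, consider the search from $x_e$ in the final run of module $e$.

*Case 1: $D^e=F_e$.* Let $w$ be the leaf supplied by Lemma 4.3.1. By $(\ast)$, it has an extension $x_{e+1}$ of length $m_{e+1}$ with $\Delta_{F_e}(w,x_{e+1})\leq0$. By (9),
$$\Delta_{F_e}(x_e,x_{e+1})\leq5\cdot2^{-m_e}.\tag{10}$$
Choose $\mathcal U_e$ to cover the first null $\Pi^0_2$ class not yet treated.

*Case 2: $D^e\neq F_e$.* Let $\mathcal U_e$ be empty. Over the extensions $y$ of $x_e$ of length $m_{e+1}$, the non-negative quantity $2F_e(y)+G_{F_e}(x_e,y)$ has mean at most $2F_e(x_e)$. A fraction at least $1-2^{1-j}$ of them avoid the final forbidden sets of the search. Among these we can therefore choose $x_{e+1}$ with
$$\Delta_{F_e}(x_e,x_{e+1})\leq2F_e(x_e)\,2^{2-j}\leq2\rho2^{-j}\leq\eta.$$
So (10) holds in this case too.

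Let $\alpha$ be the union of the $x_e$. It avoids the final forbidden set of every permanent trial. Case 1 occurs infinitely often, since Case 2 leaves $F_e$ unchanged and $F_e$ appears infinitely often in the list.

*Success on $\alpha$.* Put $P_e=2F_e(x_e)+G_{F_0}(\epsilon,x_e)$. Then $P_0\leq1$, and since $m_e\geq e$,
$$P_{e+1}-P_e=\Delta_{F_e}(x_e,x_{e+1})+16\lambda(\mathcal U_e\mid x_{e+1})\leq5\cdot2^{-e}+2^{-e-1}.$$
Hence $P_e\leq12$ for all $e$. If $\alpha$ belonged to some $\mathcal U_e$, we would have $F_k(x_k)\geq8$ for large $k$, which is impossible. So $\alpha$ is weakly 2-random. The gaps of $F_0$ along $\alpha$ sum to at most $12$. By Lemma 2.2.2, every optimal semimeasure has finite total error on $\alpha$.

*Failure on $\beta=\alpha\circ\pi$.* Let $M$ be any Solomonoff prior and $R=M/\lambda$. As $\beta$ is Martin-Löf random, $R\leq K$ along $\beta$ for some $K$. Let
$$J=\{n:\beta_{1:n}1\notin T\}.$$
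By Lemma 4.3.2(1), the gap of $1_T$ at $\beta_{1:n}$ is at least $1/2$ for $n\in J$. By (2), there is a $g>0$ such that
$$\gamma_R(\beta_{1:n})\geq g/2\quad\text{and}\quad h_M(\beta_{1:n})\geq\Big(\frac{g}{8K}\Big)^2\qquad\text{for all }n\in J.\tag{11}$$
Each occurrence of Case 1 provides a new permanent trial that stops at a prefix of $\alpha$ with a light pointer. By Lemma 4.3.2(2), it contributes at least $N/2$ elements to $J$. Thus $J$ is infinite, which proves Theorem 3.1.2(2).

For $\pi_{\mathrm{rev}}$, such a trial occupies some $I_k$ with $k>j$. It then contributes at least $(k\cdot k!-k)/2$ elements of $J$ below $(k+1)!$. So $J$ has upper density at least $1/2$, which proves Theorem 3.1.3(1).

Finally, for $d=R$ the right-hand side of (1) equals $2R^-(v)\big(\overline M(b\mid v)-\frac12\big)$. Summing (1) along $\beta$ gives
$$\sum_{k<n}\gamma_R(\beta_{1:k})\leq1+4K\sum_{k<n}\sqrt{h_{\overline M}(\beta_{1:k})}.$$
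By (11), the left-hand side exceeds $gn/5$ for infinitely many $n$. The Cauchy–Schwarz inequality now yields Theorem 3.1.3(2). □

## 5 What Randomness Does Determine

### 5.1 Difference Randomness: An Exact Result

The counterexample of Hutter and Muchnik computes $\varnothing'$, whereas Kusum's counterexample and ours do not. This distinction can be read off from the spacing of the errors. For a computable measure $\mu$, define $h^\mu_M$ like $h_M$, with $\mu(b\mid\sigma)$ in place of $1/2$.

**Definition 5.1.1.** *The errors of $M$ on $\alpha$ are foreseeable if there are an $\varepsilon>0$ and a function $f\leq_T\alpha$ such that, for every $n$, some $k\in[n,f(n))$ has $h^\mu_M(\alpha_{1:k})\geq\varepsilon$.*

**Theorem 5.1.2.** *Let $\mu$ be a computable measure, $M$ an optimal c.e. semimeasure, and $\alpha$ a $\mu$-Martin-Löf random sequence. If the errors of $M$ on $\alpha$ are foreseeable, then $\alpha$ computes $\varnothing'$.*

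*Proof.* On strings of positive $\mu$-measure, let
$$d(\sigma)=\sqrt{\frac{M(\sigma)}{\mu(\sigma)}},\qquad d^-(\sigma)=\frac1{\mu(\sigma)}\sum_b\sqrt{M(\sigma b)\mu(\sigma b)}.$$
For rational $q$, the conditions $d(\sigma)>q$ and $d^-(\sigma)>q$, understood to include $\mu(\sigma)>0$, are c.e. The number $d^-(\sigma)$ is the conditional $\mu$-mean of the next value of $d$. As in (3), $d^-\leq d\,(1-h^\mu_M/2)$. Hence
$$d(\epsilon),\ d^-(\epsilon),\ d(\xi_{1:1}),\ d^-(\xi_{1:1}),\ d(\xi_{1:2}),\ \dots\tag{12}$$
is a non-negative supermartingale when $\xi$ is drawn from $\mu$.

Let $\varepsilon<1$ and $f$ witness foreseeability. The number $L=\limsup_nd(\alpha_{1:n})$ is positive by optimality and finite by Fact 1.2.1. Choose rationals with $(1-\varepsilon/2)L<p<q<L$. At every sufficiently late error of size at least $\varepsilon$, we have $d^-\leq p$. After a finite change to $f$, every interval $[n,f(n))$ therefore contains a $k$ with $d^-(\alpha_{1:k})\leq p$. Write $f=\Phi^\alpha$ for a Turing functional $\Phi$.

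Given an oracle $\xi$, set $n_0=0$. Let $t_i$ be the first $t\geq n_i$ discovered with $d(\xi_{1:t})>q$. Let $n_{i+1}=\Phi^\xi(t_i)$, provided that this converges to a number greater than $t_i$. Define uniformly $\Sigma^0_1$ classes
$$\mathcal U_k=\{\xi:t_k\text{ is defined}\},$$
$$\mathcal V_k=\{\xi:\text{for some }i<k,\ n_{i+1}\text{ is defined and }d^-(\xi_{1:t})>p\text{ for all }t\in[t_i,n_{i+1})\}.$$
Then $\alpha\in\mathcal U_k\setminus\mathcal V_k$ for all $k$. If $\xi\in\mathcal U_k\setminus\mathcal V_k$ lies in the support of $\mu$, the process (12) makes $k$ upcrossings of $[p,q]$. By Fact 1.2.3,
$$\mu(\mathcal U_k\setminus\mathcal V_k)\leq(p/q)^k.$$

We finish with the argument of Franklin and Ng [7]. When $k$ enters $\varnothing'$ at stage $s$, let $\mathcal U_{k,s}$ be the clopen part of $\mathcal U_k$ enumerated so far. Effectively find a clopen set $\mathcal W_k\supseteq\mathcal U_{k,s}\setminus\mathcal V_k$ of measure less than $2(p/q)^k$. For $k\notin\varnothing'$, leave $\mathcal W_k$ empty. By Fact 1.2.1, $\alpha$ lies in only finitely many $\mathcal W_k$. So almost every $k\in\varnothing'$ is enumerated before $\alpha$ enters $\mathcal U_k$, and $\alpha$ computes $\varnothing'$. □

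We now return to the uniform measure.

**Corollary 5.1.3.** *Let $M$ be a Solomonoff prior. A Martin-Löf random sequence is difference random if and only if the errors of $M$ on it are not foreseeable.*

*Proof.* One direction is Theorem 5.1.2 together with Fact 1.2.2. Conversely, suppose that $\alpha$ is not difference random. By Fact 1.2.2, there is a $\Pi^0_1$ class $\mathcal P$ for which the c.e. martingale $1-\lambda(\mathcal P\mid\sigma)$ diverges along $\alpha$. By Lemma 2.2.2, there is a rational $\varepsilon>0$ with $h_M(\alpha_{1:k})>\varepsilon$ for infinitely many $k$. Since $\alpha$ computes $\varnothing'$, it computes $h_M$, and so it can search for such a $k$ beyond any given $n$. □

Thus the order of the data can decide whether errors of a fixed size persist, but it cannot decide whether they are foreseeable.

### 5.2 The Average Error

Theorem 3.1.3 shows that weak 2-randomness does not make the average error tend to zero. The next result shows that upper density cannot be replaced there by lower density, and that weak 2-randomness cannot be replaced by Demuth randomness.

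**Proposition 5.2.1.** *Let $M$ be an optimal c.e. semimeasure.*

1. *If $\alpha$ is difference random, then $\liminf_n\frac1n\sum_{k<n}h_M(\alpha_{1:k})=0$.*
2. *If $\alpha$ is Demuth random, then $\sum_{k<n}h_M(\alpha_{1:k})=O(\varphi(n))$ for every computable, non-decreasing, unbounded $\varphi:\mathbb N\to\mathbb N$.*

*Proof.* For item 1, fix $\varepsilon>0$. By Theorem 5.1.2, infinitely many intervals $[n,n^2)$ contain no error of size at least $\varepsilon$. Since $h_M\leq2$, the average over the first $n^2$ rounds is then at most $\varepsilon+2/n$.

For item 2, round $\sqrt{M/\lambda}$ as in Section 4.3 to obtain $d$. Then $d(\epsilon)\leq3$, and $h_M=O(\gamma_d)$ by (3). Let $n_k$ be least with $\varphi(n_k)\geq2^k$. By (1) and Markov's inequality, the clopen set
$$\{\xi:G_d(\epsilon,\xi_{1:n_k})>3\cdot2^k\}$$
has measure at most $2^{-k}$. The number of changes in each $d_s(\sigma)$ is computably bounded, so these sets form a Demuth test, and $\alpha$ avoids almost all of them. For large $k$ and $n_{k-1}\leq n<n_k$, we obtain $G_d(\epsilon,\alpha_{1:n})\leq3\cdot2^k\leq6\varphi(n)$. □

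## 6 Conclusion

### 6.1 Main Contributions

Order-invariant randomness notions can supply sufficient conditions for the success of Solomonoff induction, as 2-computable randomness does in [9]. They cannot supply a necessary and sufficient one. A single computable rearrangement of weakly 2-random data turns finite total error into error that is infinitely often linear in the number of rounds. A computable permutation preserves convergence on Martin-Löf random data exactly when its delay is bounded.

Difference randomness nevertheless has an exact inductive meaning: among Martin-Löf random sequences, it is the absence of foreseeable errors.

### 6.2 Open Questions

The sequences that are SD random in every computable order form the largest order-invariant class of Martin-Löf random sequences on which Solomonoff induction converges. This class contains the 2-computably random sequences, and Theorem 3.1.2 shows that it omits some sequences of finite total error. Does it have a test characterization that makes no reference to permutations?

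Our negative results concern Solomonoff priors in the sense of Definition 2.1.1. We have not shown that each optimal c.e. semimeasure, taken by itself, is sensitive to order.

Finally, a permutation fixes the order in advance, whereas an experimenter may choose what to observe next in light of earlier outcomes. It would be interesting to identify the condition that replaces bounded delay for such adaptive orders.
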